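# HOW MANY ENVIRONMENTS DECIDE THE WORST CASE? A GRAPHICAL DICHOTOMY FOR CAUSAL MINIMAX LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predictors for unseen environments are often judged by their worst-case risk under shifts of causal mechanisms. Known graphical conditions certify a predictor as optimal through a least favorable environment. They stop applying once a mutable child of the target influences a stable child. We determine exactly which graphs admit such a certificate, for a family of shift models that includes arbitrary changes of the mutable mechanisms. If the graph satisfies an easily tested *nesting* condition, the minimax risk over all measurable predictors is the supremum of the Bayes risks of single environments. The optimum is then found by reweighting the whole stable set. On every other graph, no bounded number of environments certifies the minimax risk, even up to a constant factor. For discrete variables with unrestricted mechanisms on a nested graph, one concave program replaces the search over stable subsets, and its predictor can beat every subset by an arbitrarily large factor.

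## 1 INTRODUCTION

A model trained in one place is often used where part of the data generating process is different. Causal graphs describe this by separating *stable* mechanisms from *mutable* ones. A natural goal is the predictor with the smallest worst-case risk over the mutable mechanisms.

For example, let $Y$ be the severity of a disease, $X_1$ the test that a physician orders, and $X_2$ its result. The ordering policy $Y\to X_1$ differs among hospitals, while the dependence of $X_2$ on $(Y,X_1)$ does not. The result is informative, but its meaning depends on why the test was ordered. Thams et al. (2022) study a similar example.

Subbaswamy et al. (2019) obtained stable predictors by intervening on the mutable variables and conditioning on a stable subset. Liu et al. (2023) proved that the whole stable set is minimax optimal if no stable child of $Y$ descends from a mutable child of $Y$. Kühne et al. (2026) proved optimality of the stable blanket when interventions can make the mutable children and their descendants uninformative. Both results rest on environments in which the proposed predictor is the regression function. Neither covers the example in general. This leaves a question: *on which graphs is the worst case decided by a single environment, and what is the optimal predictor there?*

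**Contributions.**

1. We give a necessary and sufficient condition, valid for all DAGs (Thm. 3.1). It permits a chain of $k$ mutable children of $Y$ that influence stable children. The graphical theorem of Liu et al. is the case $k=0$.
2. We prove a dichotomy. When the condition fails, no bounded number of environments suffices, even approximately. Some of our counterexamples restrict the mutable mechanisms. For unrestricted mechanisms we give a second criterion, which is exact on a subclass of DAGs (Thm. 3.2).
3. We replace subset selection by concave maximization (Prop. 3.3), and show that the gain in worst-case risk is unbounded (Sec. 4).

## 2 PRELIMINARIES AND BACKGROUND

**Problem Setup & Notations.** Let $G$ be a known DAG over a target $Y$ and covariates $\mathbf X$. The covariates are partitioned into a stable set $S$ and a mutable set $M$. We write $\mathrm{Pa}$, $\mathrm{Ch}$ and $\mathrm{An}$ for parents, children and ancestors, where a vertex is its own ancestor. The *family* of $v$ is $\mathrm{Fa}(v):=\mathrm{Pa}(v)\cup\{v\}$. Define

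$$C:=S\cap \mathrm{Ch}(Y),\quad A:=\mathrm{An}(C\cup\{Y\}),\quad D:=A\cap M\cap\mathrm{Ch}(Y),\quad N:=(A\cap M)\setminus D.$$

Let $H$ be the moral graph on $A$: two vertices are adjacent if both lie in the family of some vertex of $A$.

**Assumption 2.1** (Causal Model). Each variable has a standard Borel state space with a $\sigma$-finite reference measure. The state space of $Y$ is a bounded subset of $\mathbb R$. Each $m\in M$ has a nonempty class $\mathcal Q_m$ of conditional densities. An *environment* is any $q\in\prod_{m\in M}\mathcal Q_m$, and its density is

$$p^q(x,y)=p(y|pa_Y)\prod_{v\in S}p(x_v|pa_v)\prod_{m\in M}q_m(x_m|pa_m).$$

**Assumption 2.2** (Shift Classes). **i)** Each $\mathcal Q_m$ is closed under finite mixtures whose weights are measurable functions of $pa_m$. **ii)** If $m\in\mathrm{Ch}(Y)$, then some member of $\mathcal Q_m$ does not depend on $y$.

A *model* is a choice of state spaces, stable mechanisms and classes satisfying these assumptions. It is *finite* if the state spaces are finite, with counting measures, and the classes are closed. It is *unrestricted* if each $\mathcal Q_m$ contains all conditional densities, as in Liu et al. Faithfulness is not assumed.

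Let $R_q(f):=\mathbb E_q[(Y-f(\mathbf X))^2]$. With infima over all measurable $f$, put

$$\mathcal R^*:=\inf_f\sup_q R_q(f),\qquad \mathcal R_n:=\sup_{q^1,\dots,q^n}\ \inf_f\ \max_{l\le n}R_{q^l}(f). \tag{1}$$

Thus $\mathcal R_1\le\mathcal R_2\le\dots\le\mathcal R^*$, and $\mathcal R_n$ is the best lower bound that $n$ environments can certify. In particular, $\mathcal R_1$ is the worst-case risk of an oracle that is told the environment.

**Stable Subset Selection.** For $S'\subseteq S$, let $f_{S'}:=\mathbb E[Y|x_{S'},do(x_M)]$. A mutable child of $Y$ belongs to $A$ exactly when it is an ancestor of a stable child. The condition under which Liu et al. prove $f_S$ optimal is therefore $D=\varnothing$. For $D\neq\varnothing$, they compute the worst-case risk of each $f_{S'}$ and keep the best subset. This does not compare the selected predictor with predictors of other forms.

## 3 METHODOLOGY

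Sec. 3.1 states the graphical results, Sec. 3.2 constructs the predictor, and Sec. 3.3 discusses the cost. All proofs are in the appendix.

### 3.1 IDENTIFICATION WITH MIN-MAX ANALYSIS

For an environment $q$, let $w_q(x,y):=\prod_{d\in D}q_d(x_d|pa_d)$. Define the *reweighted predictor* and its risk in its own environment by

$$f_q(x):=\frac{\int y\,w_q(x,y)\,p(y|x_S,do(x_M))\,dy}{\int w_q(x,y)\,p(y|x_S,do(x_M))\,dy},\qquad B(q):=R_q(f_q). \tag{2}$$

Here $p(y|x_S,do(x_M))\propto p(y|pa_Y)\prod_{c\in C}p(x_c|pa_c)$, and the normalizing constant is cancelled. Where the ratio is undefined, $f_q$ takes a fixed value in the range of $Y$.

Call $G$ **nested** if $D=\varnothing$, or if $D$ has an enumeration $d_1,\dots,d_k$ such that:

- **(N1)** $\mathrm{Fa}(d_j)\subseteq\mathrm{Pa}(d_{j+1})$ for all $j<k$.
- **(N2)** For each $m\in N$, every path in $H$ from $Y$ to $\mathrm{Fa}(m)$ contains a vertex of $T:=\mathrm{Pa}(d_1)\setminus\{Y\}$, possibly as its endpoint.

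**Theorem 3.1** (Graphical Dichotomy). *For every DAG $G$, target $Y$ and mutable set $M$, the following are equivalent.*

*(a) $G$ is nested.*

*(b) $\mathcal R^*=\mathcal R_1$ in every model.*

*(c) There are $n,\rho<\infty$ such that $\mathcal R^*\le\rho\,\mathcal R_n$ in every finite model.*

*If $G$ is nested, every model has a minimax predictor $f^*$ such that*

$$\mathcal R^*=\sup_qB(q),\qquad \mathbb E_q[(f^*-f_q)^2]\le\mathcal R^*-B(q)\quad\text{for all }q. \tag{3}$$

*In a finite model the supremum is attained at some $q^*$, and $f^*=f_{q^*}$ almost surely under $q^*$. If $D=\varnothing$, one can take $f^*=f_S$.*

**Example 1.** Every DAG with one mutable variable is nested, including the example in Sec. 1. Add to that example a second mutable test $X_1'$ with $Y\to X_1'\to X_2$. The graph is nested if the two tests are joined by an edge, and is not nested otherwise.

The implication (a)$\Rightarrow$(b) covers unrestricted models. If only these models are of interest, some further graphs have $\mathcal R^*=\mathcal R_1$, because the variables in $N$ can be made deterministic. For an enumeration of $D$, put $F_0:=\mathrm{Pa}(N)\setminus N$ and $F_j:=\mathrm{Fa}(d_j)\setminus N$. Consider the condition

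- **(U)** $D$ has an enumeration with $F_{j-1}\subseteq\mathrm{Pa}(d_j)$ for $j=1,\dots,k$.

Call $G$ *local* if $\mathrm{Fa}(m)\subseteq\bigcup_{v\in C\cup\{Y\}}\mathrm{Fa}(v)$ for every $m\in A\cap M$. This union consists of $Y$ and its Markov blanket after graph surgery.

**Theorem 3.2** (Unrestricted Mechanisms). *On every DAG, (U) implies $\mathcal R^*=\mathcal R_1$ in all finite unrestricted models. On local DAGs the converse holds. If a local DAG violates (U) and has no edge from $D$ to $N$, then for all $n,\rho$ it has a finite unrestricted model with $\mathcal R^*>\rho\,\mathcal R_n$.*

### 3.2 LEARNING METHOD

Let $G$ be nested with $k\ge1$. Let $U$ be the component of $Y$ in $H$ after deleting $T$. Let $s$ be the product of the mechanisms of those $v\in A\setminus M$ whose families meet $U$. It is a function of the variables in $U\cup T$.

In a finite unrestricted model, let $r_j$ be the number of states of $d_j$ and fix $\varepsilon\in(0,1)$. Set $w_0=1$. We optimize over tables $w_j$ indexed by the configurations of $\mathrm{Fa}(d_j)$:

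$$\max_{w_1,\dots,w_k}\ \sum_x\min_{c\in\mathbb R}\sum_y s(x,y)\,w_k(x,y)\,(y-c)^2\quad\text{s.t.}\quad\sum_{x_{d_j}}w_j=w_{j-1},\quad w_j\ge\frac{\varepsilon}{r_j}w_{j-1}. \tag{4}$$

Here $x$ ranges over the configurations of $(U\cup T)\setminus\{Y\}$. The constraints are linear. The objective is a sum of minima of linear functions, so it is concave.

**Proposition 3.3.** *Let $\hat w$ solve Eq. 4, and let $\hat f$ be the predictor in Eq. 2 with weight $\hat w_k$. Then $\sup_qR_q(\hat f)\le(1-\varepsilon)^{-k}\mathcal R^*$.*

### 3.3 COMPLEXITY ANALYSIS

Condition (N1) forces the enumeration of $D$ to be topological. Nesting can therefore be tested in polynomial time, by a topological sort, moralization and one graph search. The unknowns of Eq. 4 are tables over the families of $D$ only, and no stable subsets are enumerated. Evaluating the objective exactly can still require an exponentially large sum.

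## 4 WORKED EXAMPLE

We compare reweighting with subset selection on the graph of Sec. 1, with an unrestricted mechanism for $X_1$. Let $Y$ be uniform on $\{0,y_1,\dots,y_L\}$, where the $y_j$ are distinct, sum to zero, and satisfy $1\le|y_j|\le2$. Let $X_1\in[L]:=\{1,\dots,L\}$. Set $X_2=\,?$ if $Y\in\{0,y_{X_1}\}$, and $X_2=Y$ otherwise.

- The empty subset gives $f_\varnothing=0$, whose risk is at least $L/(L+1)$.
- The whole stable set predicts $y_{X_1}/2$ when $X_2=\,?$. If $X_1=j$ whenever $Y=y_j$, its risk is at least $L/(4(L+1))$.
- Predicting $y_{X_1}$ when $X_2=\,?$, and $X_2$ otherwise, errs only when $Y=0$. Hence $\mathcal R^*\le4/(L+1)$.

By Prop. 3.3, the worst-case risk of the best stable subset is at least $(1-\varepsilon)L/16$ times that of $\hat f$.

## 5 CONCLUSION

On nested graphs, single environments decide the minimax risk, and the optimum is obtained by reweighting the whole stable set. On all other graphs, no bounded number of environments gives a constant-factor certificate. These are population results for a known graph. If one considers only unrestricted mechanisms, our characterization is complete for finite models on local DAGs. For the remaining DAGs in that setting, we have proved sufficient conditions only.

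## APPENDIX

## A RELATED WORKS

**Causal minimax learning.** Proving optimality through an environment that removes unstable information goes back to Rojas-Carulla et al. (2018). Liu et al. (2023) and Kühne et al. (2026, Thm. 5) are the closest results, and Lemma B.1 uses their argument. Kühne et al. also allow other losses and added edges, which we do not treat. Both papers give sufficient conditions, and examples in which their predictor fails. **In contrast**, we allow least favorable mechanisms that depend on $Y$, and prove a converse for every graph.

**Robust Bayes.** For convex sets of distributions, the duality between minimax risk and maximal Bayes risk is developed by Grünwald & Dawid (2004) and Farnia & Tse (2016). Van Ommen et al. (2016) treat one adversary who sees the outcome and selects a message. With several separately shifting mechanisms, our set of distributions need not be convex, even on nested graphs.

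**Recall and correlation in games.** The telescoping step in Lemma B.2 is Kuhn's (1953), and the constraints in Eq. 4 are the sequence form of von Stengel (1996). Nesting is related to solubility (Lauritzen & Nilsson, 2001) and sufficient recall (Milch & Koller, 2008; see Fox et al., 2023). Unbounded gains from correlation are known in team games with freely chosen payoffs (Basilico et al., 2017; Celli & Gatti, 2018). Our payoff is fixed to squared error, the predictor sees every covariate, and the gap must be realized on a prescribed DAG. Lemma B.6 borrows the index function from one-way communication complexity (Kremer et al., 1999).

## B APPENDIX FOR SEC. 3.1: MIN-MAX ANALYSIS

### B.1 PROOF FOR THM. 3.1: NESTED GRAPHS

Write $\mathbf X_A$ for the covariates in $A$.

**Lemma B.1.** *In every model, $f_q=\mathbb E_q[Y|\mathbf X_A]$ and $\mathcal R_1=\sup_qB(q)$.*

*Proof.* The set $A$ is ancestral, so its marginal density is the product of its own mechanisms. Those involving $y$ belong to $\{Y\}\cup C\cup D$. This proves the first claim.

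Clearly $\inf_fR_q(f)\le B(q)$. Now give each mutable child of $Y$ outside $A$ a mechanism that ignores $y$. This leaves $B(q)$ unchanged. No factor outside $A$ then involves $y$, so $f_q$ is the regression function given all covariates. The new environment thus has Bayes risk $B(q)$. $\square$

If $D=\varnothing$, then $f_q=f_S$ for all $q$, and Lemma B.1 gives $\sup_qR_q(f_S)=\mathcal R_1$. Hence $f_S$ is minimax and (b) holds.

Now let $G$ be nested with $k\ge1$, and put $O:=A\setminus(U\cup T)$. Write $t,u,o$ for configurations of $T,U,O$, so that $u$ includes $y$. Call $v\in A$ *inner* if its family meets $U$, and *outer* otherwise. Families are cliques of $H$. Thus inner families lie in $U\cup T$, and outer families lie in $T\cup O$. The vertices of $D$ are inner, those of $O$ are outer, and those of $N$ are outer by (N2).

Let $a_q(t)$ be the product of the outer mechanisms, integrated over $o$. The marginal density on $U\cup T$ is

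$$a_q(t)\,s(t,u)\prod_{j=1}^kq_{d_j}, \tag{5}$$

and $a_q$ depends on $q$ only through $q_N$. Integrating the outer mechanisms over all outer variables in reverse topological order gives one. So $a_q$ is finite almost everywhere, and we set it to zero where it is infinite.

**Lemma B.2.** *For environments $q^1,\dots,q^n$ and a probability vector $\lambda$, there is a reweighted predictor $g$ with $\sum_l\lambda_lR_{q^l}(g)\le\mathcal R_1$.*

*Proof.* Put $b_0^l:=\lambda_la_{q^l}(t)$ and $b_j^l:=b_{j-1}^l\,q^l_{d_j}$. By (N1), $b^l_{j-1}$ is a function of $\mathrm{Pa}(d_j)$. Define

$$\bar q_{d_j}:=\frac{\sum_lb^l_{j-1}\,q^l_{d_j}}{\sum_lb^l_{j-1}},$$

using $q^1_{d_j}$ where the denominator vanishes. Assumption 2.2 gives $\bar q_{d_j}\in\mathcal Q_{d_j}$. Since $\sum_lb_j^l=\bar q_{d_j}\sum_lb^l_{j-1}$, we obtain

$$\sum_l\lambda_la_{q^l}\prod_jq^l_{d_j}=\sum_l\lambda_la_{q^l}\prod_j\bar q_{d_j}.$$

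Let $\bar q^l$ be $q^l$ with its mechanisms on $D$ replaced by $\bar q_D$. By Eq. 5, the $\lambda$-mixtures of the $q^l$ and of the $\bar q^l$ have the same marginal on $U\cup T$. All $\bar q^l$ have the same reweighted predictor $g$, which uses only variables in $U\cup T$. Therefore

$$\sum_l\lambda_lR_{q^l}(g)=\sum_l\lambda_lR_{\bar q^l}(g)=\sum_l\lambda_lB(\bar q^l)\le\mathcal R_1.\qquad\square$$

We use the following minimax theorem (Fan, 1953). Let $\mathcal F$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be convex. If a real function on $\mathcal F\times\mathcal P$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal F}\sup_{\mathcal P}=\sup_{\mathcal P}\min_{\mathcal F}$.

Let $\mathcal F$ consist of the functions of $x_A$ bounded by $\sup|Y|$. It is compact in the weak* topology of $L^\infty$ of the reference measure. Let $\mathcal P$ be the set of finite mixtures of environments. For $P\in\mathcal P$, the inclusion $\mathcal F\to L^2(P)$ is weak*-to-weak continuous, so the risk is lower semicontinuous. Fan's theorem and Lemma B.2 give $f^*\in\mathcal F$ with $\sup_qR_q(f^*)\le\mathcal R_1$. This proves (b).

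For every $k\ge0$, the predictor $f^*$ is a function of $x_A$. Lemma B.1 gives $R_q(f^*)=B(q)+\mathbb E_q[(f^*-f_q)^2]$, which yields Eq. 3. In a finite model, $B(q)=\min_{f\in\mathcal F}R_q(f)$ is continuous on a compact set, so it attains its maximum. Finally, (b)$\Rightarrow$(c) is immediate.

### B.2 PROOF FOR THM. 3.1: GRAPHS THAT ARE NOT NESTED

Throughout this section $D\ne\varnothing$. Then $C\neq\varnothing$, and every vertex of $A$ is an ancestor of $C$.

We first remove the need to normalize mechanisms. A *weighted game* consists of:

- a finite nonempty set $\Omega_v$ for each $v\in A$, with $\Omega_Y\subset\mathbb R$;
- a function $\psi_v\ge0$ on the configurations of $\mathrm{Fa}(v)$, for each $v\in A$;
- a nonempty compact convex set $\mathcal K_m$ of nonnegative functions on $\Omega_m$, for each $m\in A\cap M$.

A *strategy* $\kappa$ selects $\kappa_m(\cdot|pa_m)\in\mathcal K_m$ for each $m$ and each parent configuration. Its weight is $W_\kappa:=\prod_v\psi_v\prod_m\kappa_m$. The values of the game are defined by Eq. 1, with risk $\sum_{x,y}W_\kappa(x,y)(y-f(x))^2$.

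Unless stated otherwise, $\Omega_v$ is a singleton, $\psi_v\equiv1$, and $\mathcal K_m$ contains only the constant function $1$. Any nonnegative function of two vertices adjacent in $H$ can be absorbed into some $\psi_v$.

**Lemma B.3** (Realization). *For each weighted game there is a finite model on $G$ whose values $\mathcal R^*,\mathcal R_1,\mathcal R_2,\dots$ are those of the game times one positive constant. If every $\mathcal K_m$ is the probability simplex and $\psi_v\equiv1$ outside $C\cup\{Y\}$, the model can be taken unrestricted.*

*Proof.* Make all vertices outside $A$ constant. Add an *alarm* state to every vertex of $A$. The alarm of $Y$ is a new real number. A vertex of $C$ has one alarm state for each state of $Y$, and when alarmed it displays the value of its parent $Y$.

A vertex with an alarmed parent is alarmed. Otherwise, a vertex $v\notin M$ puts mass $\gamma\psi_v$ on $\Omega_v$. A mutable vertex may put any mass $\theta\gamma\psi_m\kappa_m$ on $\Omega_m$, where $\theta\in[0,1]$ and $\kappa_m\in\mathcal K_m$ are chosen separately for each parent configuration. The remaining mass goes to the alarm. For small $\gamma>0$ these are probability distributions. The permitted set at each parent configuration is compact and convex, and raising the alarm always is a permitted mechanism. So Assumption 2.2 holds.

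Any alarm propagates to $C$ and reveals $Y$. We may therefore restrict attention to predictors with zero loss whenever there is an alarm. On alarm-free configurations, each environment has mass at most $\gamma^{|A|}W_\kappa$ for some $\kappa$. Every such weight is attained by taking $\theta=1$. Since risk is monotone in the weight, the first claim follows.

For the second claim, add alarms only to $C\cup\{Y\}$, with the same rules. Make the other stable vertices of $A$ uniform, and leave the mutable vertices unrestricted. The alarm-free masses are then exactly a fixed multiple of the weights $W_\kappa$. $\square$

Call a game *paired* if there is a set $\Gamma$ of covariate configurations with the following properties. For $x\in\Gamma$, all $W_\kappa(x,\cdot)$ are supported on two fixed values $y_x,y'_x$ with $1\le|y_x-y'_x|\le3$. For each $x\notin\Gamma$, they are supported on at most one fixed value. Put

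$$\langle W,W'\rangle:=\sum_{x\in\Gamma}\min\{W(x,y_x),W'(x,y'_x)\},\qquad\eta:=\sup_{\kappa,\kappa'}\langle W_\kappa,W_{\kappa'}\rangle.$$

**Lemma B.4.** *In a paired game, $\mathcal R_n\le9n^2\eta$. Moreover, $\mathcal R^*\ge\frac12\langle\bar W,\bar W\rangle$ for every convex combination $\bar W$ of strategy weights.*

*Proof.* Given weights $W_1,\dots,W_n$, predict at each $x$ the value with the larger total weight. The sum of the $n$ risks is at most

$$9\Big\langle\sum_lW_l,\sum_lW_l\Big\rangle\le9\sum_{l,l'}\langle W_l,W_{l'}\rangle\le 9n^2\eta.$$

For the second claim, the worst-case risk is at least the risk under $\bar W$, and $(y_x-c)^2+(y_x'-c)^2\ge\frac12$ for all $c$. $\square$

It now suffices to build paired games with $\mathcal R^*\ge1/4$ and arbitrarily small $\eta$. For $m\in A\cap M$, follow a directed path from $m$ to $C$ and stop at its first vertex adjacent to $Y$ in $H$. Call this initial segment the *outlet* of $m$. It may consist of $m$ alone, and it contains neither $Y$ nor a parent of $m$.

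A path *carries* a quantity if each of its vertices has a coordinate for that quantity, and factors on consecutive vertices force these coordinates to agree. A vertex lying on two such paths has separate coordinates for them.

**Lemma B.5.** *If $G$ has an edge $d\to m$ with $d\in D$ and $m\in N$, there are paired games with $\mathcal R^*\ge1/4$ and $\eta\to0$.*

*Proof.* Index the values of $Y$ by $(j,b)\in\mathbb Z_L\times\mathbb Z_2$. Choose them distinct, in $[0,1]$ for $b=0$ and in $[2,3]$ for $b=1$. Let $d$ take a value $i\in\mathbb Z_L\times\mathbb Z_2$, with $\mathcal K_d$ the simplex. Let the outlet of $m$ carry $(z,a)\in\mathbb Z_L^2$. Let $\mathcal K_m$ consist of the functions that are probability vectors in $a$ for each $z$.

Between $Y$ and the end of the outlet, place the factor $\mathbf 1\{a=j+bz\}/(2L^2)$, reading $b$ as $0$ or $1$. The outlet consists of descendants of $d$, so it contains no parent of $d$. On configurations whose copies agree, the weights are exactly

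$$W=\frac{\mathbf 1\{a=j+bz\}}{2L^2}\,\beta(i|j,b)\,\alpha(a|i,z),$$

where $\alpha,\beta$ are arbitrary probability kernels. The game is paired, because $(i,z,a)$ is compatible only with $(a,0)$ and $(a-z,1)$.

*Lower bound.* For $\omega\in\mathbb Z_L\times\mathbb Z_2$, let $d$ output $i=(j,b)+\omega$. Let $m$ recover $(j,b)=i-\omega$ and output $a=j+bz$. Averaged over $\omega$, the weight has total mass one and is equal on the two compatible values of every configuration. So $\langle\bar W,\bar W\rangle=1/2$.

*Upper bound.* Take strategies $(\alpha,\beta)$ and $(\alpha',\beta')$. Write $\mu^i_a:=\beta(i|a,0)$ and $\nu^i_a:=\beta'(i|a,1)$. Bound each minimum by the geometric mean, and apply Cauchy–Schwarz successively in $a$, $z$ and $i$:

$$2L^2\langle W,W'\rangle\le\sum_{i,z}\Big(\sum_a\mu^i_a\nu^i_{a-z}\Big)^{1/2}\le\sum_i\big(L\,\|\mu^i\|_1\|\nu^i\|_1\big)^{1/2}\le L^{3/2}.$$

The first step uses $\sum_a\alpha\alpha'\le1$. The last uses $\sum_i\|\mu^i\|_1=\sum_i\|\nu^i\|_1=L$. Hence $\eta\le1/(2\sqrt L)$. $\square$

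**Lemma B.6.** *Let $d\in D$ and $m\in A\cap M$ satisfy $d\notin\mathrm{Fa}(m)$. Suppose that $H$ has a simple path $Y,v_1,\dots,v_h$ with $h\ge1$, $v_h\in\mathrm{Fa}(m)$, and no $v_j$ in $\mathrm{Pa}(d)$. Then there are paired games with $\mathcal R^*\ge1/4$ and $\eta\to0$.*

*Proof.* Fix an integer $r\ge2$ and let $L=r^3$. Let $v_1,\dots,v_h$ carry a string $z\in[r]^L$, and let the outlet of $m$ carry a symbol $a\in[r]$. Give $d$ an additional coordinate $i\in[L]$. Let $\mathcal K_m$ consist of the functions that are probability vectors in $a$ for each value of the other coordinate of $m$, if it has one. Let $\mathcal K_d$ consist of the probability vectors in $i$, constant in any other coordinates of $d$.

The values of $Y$ are $0$ and distinct numbers $y_{z',i'}\in[1,2]$, for $(z',i')\in[r]^L\times[L]$. Give $0$ the factor $r^{-L}$. Give $y_{z',i'}$ the factor

$$r^{-L-2}\,\mathbf 1\{z=z'\}\,\mathbf 1\{i=i'\}\,\mathbf 1\{a=z'_{i'}\}.$$

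The three indicators are placed between $Y$ and, respectively, $v_1$, $d$ and the end of the outlet. All three vertices are adjacent to $Y$ in $H$.

A configuration whose copies agree is determined by $(z,a,i)$. No parent of $m$ holds $a$ or $i$, and no covariate parent of $d$ holds $z$ or $i$. The weight is therefore the factor above times $\alpha(a|z,y)\,\beta(i|a,y)$ for some probability kernels $\alpha,\beta$. The kernel $\alpha$ can depend arbitrarily on $z$, because $v_h\in\mathrm{Fa}(m)$. The kernel $\beta$ can depend arbitrarily on $y$. Their other dependences may be unavailable, and the lower bound does not use them. The game is paired, with $\Gamma=\{(z,a,i):a=z_i\}$, $y_x=0$ and $y'_x=y_{z,i}$.

*Lower bound.* For each $\omega\in[L]$, give probability $1/(2L)$ to the strategy $a=z_\omega$, $i=\omega$. Give probability $1/2$ to a strategy in which $a$ is uniform and $d$ outputs $i'$ when $Y=y_{z',i'}$. On each of the $Lr^L$ configurations in $\Gamma$, both values get weight at least $r^{-L}/(2L)$. So $\langle\bar W,\bar W\rangle\ge1/2$.

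*Upper bound.* Let $z$ be uniform, and let $\alpha,\beta$ be the kernels of $W$ at $y=0$. The kernels of $W'$ are at most one, so

$$\langle W,W'\rangle\le\mathbb E_z\sum_{a,i}\mathbf 1\{z_i=a\}\min\{\alpha(a|z)\beta(i|a),\,r^{-2}\}.$$

At most $r^2$ pairs $(a,i)$ have $\beta(i|a)>1/r$. Each contributes at most $r^{-3}$, for a total of at most $1/r$. For the other pairs, put

$$Z_a:=\sum_{i:\ \beta(i|a)\le1/r}\beta(i|a)\,\mathbf 1\{z_i=a\}.$$

The $z_i$ are independent, so $\mathbb EZ_a\le1/r$ and $\mathrm{Var}\,Z_a\le1/r^2$. These pairs contribute at most

$$\mathbb E\sum_a\alpha(a|z)Z_a\le\mathbb E\max_aZ_a\le\Big(\sum_a\mathbb EZ_a^2\Big)^{1/2}\le\sqrt{2/r}.$$

Hence $\eta\le1/r+\sqrt{2/r}$. $\square$

*Proof of (c)$\Rightarrow$(a).* Suppose $G$ is not nested, and enumerate $D$ topologically. If there is an edge from $D$ to $N$, use Lemma B.5. Otherwise one of two cases occurs.

- **(N1) fails at $j$.** Take $m=d_j$, $d=d_{j+1}$ and $v_1\in\mathrm{Fa}(m)\setminus\mathrm{Pa}(d)$. Then $d\notin\mathrm{Fa}(m)$ and $v_1\ne Y$. Both $v_1$ and $Y$ lie in $\mathrm{Fa}(m)$, so Lemma B.6 applies with $h=1$.
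- **(N2) fails at $m\in N$.** Take $d=d_1$ and a simple path from $Y$ to $\mathrm{Fa}(m)$ that avoids $T$. Neither $Y$ nor $d$ lies in $\mathrm{Fa}(m)$, so Lemma B.6 applies.

In all cases, Lemmas B.3 and B.4 give, for any $n$ and $\rho$, a finite model with $\mathcal R^*>\rho\,\mathcal R_n$. $\square$

### B.3 PROOF FOR THM. 3.2: UNRESTRICTED MECHANISMS

**Sufficiency.** The case $D=\varnothing$ is covered by Thm. 3.1. Otherwise assume (U). Then $d_1\to\dots\to d_k$, and $F_0\subseteq\mathrm{Pa}(d_j)$ for every $j$. A directed path from $D$ to $N$ would pass through $F_0\subseteq\mathrm{Pa}(d_1)$ and create a cycle. Hence adding all edges from $N$ to $D$ gives a DAG $G'$, with the same sets $C,A,D,N$.

In $G'$, the family of $d_j$ is $F_j\cup N$, and the families of $N$ lie in $\mathrm{Pa}(d_1)\setminus\{Y\}$. So $G'$ is nested. The unrestricted model on $G'$ with the same stable mechanisms contains all environments of $G$. By Thm. 3.1, it has an environment $q$ with $B(q)\ge\mathcal R^*$, where $\mathcal R^*$ is the value on $G$.

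The predictor $f_q$ does not depend on $q_N$, so $B$ is affine in each $q_m$ with $m\in N$. We can thus make these mechanisms deterministic, one at a time, without decreasing $B$. Then $x_N$ is almost surely a function of $x_{F_0}$. Substituting this function into each $q_{d_j}$ gives an environment of $G$ with the same distribution. Lemma B.1 now yields $\mathcal R_1\ge\mathcal R^*$.

**Necessity.** Let $G$ be local and violate (U). Consider a factor between $Y$ and a member of $\mathrm{Fa}(m)$, for $m\in A\cap M$. By locality it can be absorbed into some $\psi_v$ with $v\in C\cup\{Y\}$. The three games below use only such factors and probability simplices. By Lemma B.3, they give unrestricted models.

*Case 1: two vertices $m,d\in D$ are not adjacent in $G$.* Let them take values $a,i\in[L]$, with kernels $\alpha(a|y)$ and $\beta(i|y)$. Let $Y$ take the value $0$ with factor $1$, and distinct values $y_1,\dots,y_L\in[1,2]$, where $y_j$ has factor $\mathbf 1\{a=i=j\}/L$. The game is paired with $\Gamma=\{a=i\}$.

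For $\omega\in[L]$, let both vertices output $\omega$ at $Y=0$ and $j$ at $Y=y_j$. Averaging over $\omega$ gives $\langle\bar W,\bar W\rangle=1$. For any two strategies,

$$\langle W,W'\rangle\le\sum_j\min\{\alpha(j|0)\beta(j|0),1/L\}\le L^{-1/2}\sum_j\sqrt{\alpha(j|0)\beta(j|0)}\le L^{-1/2}.$$

Lemma B.4 gives $\mathcal R^*>\rho\,\mathcal R_n$ for large $L$.

*Case 2: the vertices of $D$ are pairwise adjacent, and no edge goes from $D$ to $N$.* Enumerate $D$ topologically and choose $v\in F_{j-1}\setminus\mathrm{Pa}(d_j)$. Then $v\notin N\cup\{Y\}$, and the assumptions of this case exclude $v\in D$. So $v$ is stable. It is a parent of some $m\in N$ if $j=1$, and of $m=d_{j-1}$ otherwise. In both cases $d_j\notin\mathrm{Fa}(m)$.

Apply Lemma B.6 with $d=d_j$ and the path $Y,v$. By locality the outlet is $m$ alone. Thus $m$ holds only $a$ and $d$ holds only $i$, so $\mathcal K_m$ and $\mathcal K_d$ are simplices. We obtain $\mathcal R^*>\rho\,\mathcal R_n$ for large $r$.

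*Case 3: there is an edge $d\to m$ from $D$ to $N$.* Let $\Omega_Y=\{-7,-3,3,7\}$ and $\Omega_d=\{1,2\}$. Let the value $a$ of $m$ be one of the pairs $\{-7,-3\}$, $\{-3,3\}$, $\{3,7\}$. Take $W=\mathbf 1\{y\in a\}\,\beta(i|y)\,\alpha(a|i)$.

Put $\phi(\mu,\nu):=\mu\nu/(\mu+\nu)$ and $\phi(0,0):=0$. This function is nondecreasing in each argument and at most $(\mu+\nu)/4$. The Bayes risk of a strategy is

$$\sum_i\sum_{a=\{y,y'\}}\alpha(a|i)\,(y-y')^2\,\phi\big(\beta(i|y),\beta(i|y')\big).$$

It is linear in $\alpha$, so we may take $\alpha$ deterministic when maximizing. If both values of $i$ select the same pair, the risk is at most $18$. If they select the two outer pairs, it is at most $16$. If they select the middle pair and an outer pair, let $\theta$ be the probability with which their common element is sent to the outer pair. By Cauchy–Schwarz, the risk is at most

$$36\,\phi(1,1-\theta)+16\,\phi(1,\theta)=52-\frac{36}{2-\theta}-\frac{16}{1+\theta}\le52-\frac{100}3=\frac{56}3.$$

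This value is attained at $\theta=1/5$, so $\mathcal R_1=56/3$.

Average this optimal strategy with its mirror image, using $i=1$ for the middle pair in both. The middle pair gets weights $(9/10,9/10)$, and each outer pair gets weights $(1/2,1/10)$. Hence

$$\mathcal R^*\ge36\cdot\frac9{20}+2\cdot16\cdot\frac1{12}=\frac{56}3+\frac15>\mathcal R_1.$$

The three cases are exhaustive, and the first two cover all graphs without an edge from $D$ to $N$. $\square$

## C APPENDIX FOR SEC. 3.2: LEARNING METHOD

*Proof of Prop. 3.3.* Through $q_{d_j}=w_j/w_{j-1}$, the feasible points of Eq. 4 correspond to the mechanisms with $q_{d_j}\ge\varepsilon/r_j$. Let $\hat q_D$ correspond to $\hat w$.

The objective and the constraints separate over the configurations $t$ of $T$, so $\hat w$ is optimal for each $t$. Terms with $s(x,\cdot)\equiv0$ vanish. Since $\hat w_k>0$, every other term is differentiable at $\hat w_k$. Its inner minimizer is $\hat f(x)$, and its partial derivatives are $s(x,y)(y-\hat f(x))^2$. First-order optimality gives, for every feasible $w$ and every $t$,

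$$\sum_us\,w_k\,(y-\hat f)^2\le\sum_us\,\hat w_k\,(y-\hat f)^2.$$

Let $q$ be an environment with feasible $q_D$, and let $q'$ be obtained from it by replacing $q_D$ with $\hat q_D$. Multiply the inequality by $a_q(t)$ and sum over $t$. Eq. 5 and Lemma B.1 give $R_q(\hat f)\le B(q')\le\mathcal R^*$.

For an arbitrary $q$, replace each $q_{d_j}$ by $(1-\varepsilon)q_{d_j}+\varepsilon/r_j$. The new environment is feasible, and its density is at least $(1-\varepsilon)^kp^q$. Therefore $(1-\varepsilon)^kR_q(\hat f)\le\mathcal R^*$. $\square$
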